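\documentclass[12pt]{article}

\usepackage[a4paper, margin=2cm]{geometry}
\usepackage[sf,bf,small,raggedright]{titlesec}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prob}[1]{\mathbf{P}\left(#1\right)}
\newcommand{\diam}[1]{\mathrm{diam}(#1)}
\newcommand{\maxdeg}[1]{\mathrm{maxdeg}(#1)}
\newcommand{\ltyp}{\ell_{\mathrm{typ}}}

\title{Testing properties of trees with covariance queries:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burova, Calvillo, Lugosi and Zwiernik bounded the number of covariance queries needed to test the diameter, the maximum degree, the number of leaves, and the typical distance of the tree underlying a graphical model. We give a short, self-contained proof of all four bounds. Each parameter, divided by the number of vertices, is the largest probability in an explicit family of events, so one counting test handles them all. The proof needs no subtree reconstruction, no $U$-statistics, and no preliminary estimate of the diameter. For the typical distance it gives a stronger result: a threshold $\ell$ can be tested with $O(n/\ell)$ queries, for fixed tolerance and confidence.
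\end{abstract}

\section{Introduction}

A graphical model describes the conditional independences among $n$ random variables by a graph on $n$ vertices. For a Gaussian vector, the edges correspond to the nonzero off-diagonal entries of the inverse covariance matrix. When $n$ is very large, one would like to learn about the graph without reading the whole covariance matrix. In the \emph{covariance query} model of Lugosi, Truszkowski, Velona and Zwiernik \cite{LTVZ}, entries are requested one at a time, and the cost of a procedure is the number of requests.

When the graph is a tree, correlations multiply along paths. If every edge correlation has absolute value strictly between $0$ and $1$, then $d(u,v)=-\log\rho_{uv}^2$ is the path metric of a tree with positive edge weights. Each value of $d$ is determined by three covariances, so we may count distance queries instead.

Trees of bounded degree can be reconstructed from a nearly linear number of such queries \cite{LTVZ,DLZlatent}. Jagadish and Sen \cite{JS} studied reconstruction from the weaker queries that only say whether a vertex lies between two others. Testing with covariance queries was taken up by Devroye, Lugosi and Zwiernik \cite{DLZtest}, who test whether the graph is a tree or has small separation number. For oracles that return the number of edges between two vertices, Goldreich and Ron \cite{GR} approximate the average distance of a graph, and Gerbner et al.\ \cite{GINPZ} show that finding a diametral pair in a tree takes $2n-O(1)$ adaptive queries. In our setting the weights are unknown, and one query does not reveal the number of edges on a path.

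The closest work is that of Burova, Calvillo, Lugosi and Zwiernik \cite{BCLZ}. Its main result consists of four testing theorems, for the diameter, the maximum degree, the number of leaves and the typical distance. We know of no other proof of them. For the diameter, they count sampled vertices on paths. For the degree and the leaves, they reconstruct the subtree spanned by a sample, find where every other vertex attaches to it, and use concentration for sampling without replacement. For the typical distance, they estimate the diameter by repeated testing, and then choose between two tests, both analyzed through $U$-statistics.

We prove all four theorems with a single test. Two observations make this possible. First, the typical distance is $n$ times the probability that one random vertex lies between two others. This event can be checked with three queries, so independent triples reduce the problem to testing the bias of a coin. Second, two rows of the distance matrix suffice to find the parent of a vertex, or to decide whether it is a leaf. Hence no subtree has to be reconstructed. The only probabilistic tools left are Markov's inequality and the union bound.

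Several ingredients are borrowed. Our statistics for the diameter and the leaves are those of \cite{BCLZ}, as is the plan of combining a tail bound with a union bound. In particular, our diameter argument is a condensed form of theirs, and the substantial savings are in the other three theorems. Lemma~\ref{lem:count} is a standard use of Chernoff's method \cite{Ch}; a similar statement for disjoint events is \cite[Proposition~2.2]{Wa}. The identity for the typical distance is a form of the known relation between average distance and average betweenness; see, for example, \cite[Theorem~3]{BM}. Our estimators use inverse sampling, as in Haldane \cite{Ha} and Dagum, Karp, Luby and Ross \cite{DKLR}. The proofs below do not rely on any cited result.

Section~\ref{sec:setup} states the results, and Section~\ref{sec:count} presents the common test. Sections~\ref{sec:diam}--\ref{sec:typ} apply it to the four parameters. Section~\ref{sec:est}, which is not needed for the testing theorems, treats estimation.

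\section{Problem setup and main results}\label{sec:setup}

Let $T$ be an unknown tree, with unknown positive edge weights, on a known set $V$ of $n$ vertices. Write $\overline{uv}$ for the set of vertices on the path from $u$ to $v$, endpoints included, and put $\ell(u,v)=|\overline{uv}|$. A \emph{query} names two vertices $u,v$ and returns the total weight $d(u,v)$ of the path between them. Since the weights are positive,
\begin{equation}\label{eq:between}
w\in\overline{uv}\quad\Longleftrightarrow\quad d(u,w)+d(w,v)=d(u,v)~.
\end{equation}
Indeed, $d(u,w)+d(w,v)-d(u,v)$ is twice the distance from $w$ to the path. The \emph{row} of a vertex $x$ is the list of the $n$ values $d(x,v)$, $v\in V$. Logarithms are natural, and throughout $0<\delta,\epsilon<1$ are arbitrary.

\begin{definition}
Let $f$ be a parameter of trees and let $t\ge1$. A \emph{$(\delta,\epsilon)$-test} of the hypothesis $f(T)\ge t$ is a randomized procedure which, for every tree and all positive weights,
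\begin{itemize}
\item[(i)] accepts with probability at least $1-\epsilon$ when $f(T)\ge t$;
\item[(ii)] rejects with probability at least $1-\epsilon$ when $f(T)<(1-\delta)t$.
\end{itemize}
\end{definition}

The next four theorems give Theorems~2.2--2.5 of \cite{BCLZ}, in the same order. The $\Theta$ notation there describes the cost of particular procedures, so the claims to be proved are upper bounds. Our tests choose all their queries in advance, and the stated bounds hold on every run.

\subsection{Testing the diameter}

As in \cite{BCLZ}, the length of a path is its number of vertices, and $\diam{T}=\max_{u,v}\ell(u,v)$.

\begin{theorem}\label{thm:diam}
For every $D\ge1$, the hypothesis $\diam{T}\ge D$ has a $(\delta,\epsilon)$-test whose number of queries is at most
\[
50\left(\frac{n}{D\delta^2}\log\frac{n^2}{\epsilon}\right)^2~.
\]
\end{theorem}

\subsection{Testing the maximum degree}

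Let $\maxdeg{T}=\max_v\deg_T(v)$.

\begin{theorem}\label{thm:deg}
For every $\Delta\ge1$, the hypothesis $\maxdeg{T}\ge\Delta$ has a $(\delta,\epsilon)$-test whose number of queries is at most
\[
\frac{20\,n^2}{\Delta\delta^2}\log\frac{n}{\epsilon}~.
\]
\end{theorem}

\subsection{Testing the number of leaves}

Let $\mathcal L(T)$ be the set of vertices of degree one.

\begin{theorem}\label{thm:leaf}
For every $\Lambda\ge1$, the hypothesis $|\mathcal L(T)|\ge\Lambda$ has a $(\delta,\epsilon)$-test whose number of queries is at most
\[
\frac{20\,n^2}{\Lambda\delta^2}\log\frac{1}{\epsilon}~.
\]
\end{theorem}

\subsection{Testing the typical distance}

Let $\ltyp(T)=n^{-2}\sum_{u,v\in V}\ell(u,v)$.

\begin{theorem}\label{thm:typ}
For every $\ell\ge1$, the hypothesis $\ltyp(T)\ge\ell$ has a $(\delta,\epsilon)$-test whose number of queries is at most
\[
\frac{30\,n}{\ell\delta^2}\log\frac{1}{\epsilon}~.
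\]
\end{theorem}

With $h=\diam{T}$, the bound in \cite[Theorem~2.5]{BCLZ} is of order $Q_1+Q_2$, where
\begin{equation}\label{eq:old}
Q_1=n\left(\frac{h}{\delta\ell}\right)^2\log\frac1\epsilon\cdot
\min\left\{1,\frac{n\log(1/\epsilon)}{(\delta\ell)^2}\right\},
\qquad
Q_2=\frac1{\delta^5}\left(\frac{n\log(n^2/\epsilon)}{h}\right)^2 .
\end{equation}
We check in Section~\ref{sec:compare} that our test meets this bound for all values of the parameters. It can be much cheaper. If $h$ and $\ell$ are of order $\sqrt n$ and $\delta,\epsilon$ are fixed, then $Q_1+Q_2$ is of order $n\log^2n$, while our test uses $O(\sqrt n)$ queries.

\subsection{From testing to estimation}

Letting the sample grow until the test statistic reaches a fixed level gives an estimator.

\begin{corollary}\label{cor:est}
Let $f$ be any of the four parameters above. There is a randomized procedure returning a number $\widehat f$ such that, with probability at least $1-\epsilon$,
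\[
(1-\delta)\widehat f\le f(T)\le\widehat f/(1-\delta)
\]
and the number of queries is at most an absolute constant times the bound of the corresponding theorem, with the threshold replaced by $f(T)$ and $\epsilon$ by $\epsilon/2$.
\end{corollary}

For $\epsilon\le1/2$, this saves a factor of order at least $1/\delta$ in each of Corollaries~2.6--2.9 of \cite{BCLZ}.

\section{A counting test}\label{sec:count}

Let $Z_1,Z_2,\dots$ be independent uniform elements of a known finite set $\Omega$. For each of the four parameters $f$ we shall find sets $A_1,\dots,A_m\subseteq\Omega$ such that
\begin{equation}\label{eq:rep}
p:=\max_{1\le j\le m}\prob{Z_1\in A_j}=\frac{f(T)}{n}~.
\end{equation}
The sets depend on the unknown tree, but their number $m$ is known.

\subsection{Testing procedure}

Three cases of the problem of testing $f(T)\ge t$ need no queries. If $n=1$, the tree is known. If $t>n$, reject, since $f(T)\le n$. If $\epsilon\ge1/2$, toss a fair coin. In all other cases, proceed as follows.

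\medskip
\noindent\textbf{Test statistic.} Draw $N$ sample points and compute the largest count $M_N$, where
\begin{equation}\label{eq:N}
M_N=\max_{1\le j\le m}\bigl|\{i\le N: Z_i\in A_j\}\bigr|~,
\qquad
N=\left\lceil\frac{8n}{t\delta^2}\log\frac m\epsilon\right\rceil
\le\frac{10n}{t\delta^2}\log\frac m\epsilon~.
\end{equation}
The inequality holds because the number being rounded is at least $8\log2>4$.

\medskip
\noindent\textbf{Decision rule.} Accept if and only if $M_N\ge cNt/n$, where $c=\delta\big/\log\frac1{1-\delta}$.

\subsection{Proof of correctness}

The following lemma, applied with $\mu=Nt/n$, shows that this procedure is a $(\delta,\epsilon)$-test whenever \eqref{eq:rep} holds.

\begin{lemma}\label{lem:count}
Let $\mu\ge8\delta^{-2}\log(m/\epsilon)$, and let $N\ge0$ be any integer.
\begin{itemize}
\item[(i)] If $Np\ge\mu$, then $\prob{M_N<c\mu}\le\epsilon$.
\item[(ii)] If $Np\le(1-\delta)\mu$, then $\prob{M_N\ge c\mu}\le\epsilon$.
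\end{itemize}
\end{lemma}

\begin{proof}
Let $p_j=\prob{Z_1\in A_j}$ and $B_j=|\{i\le N:Z_i\in A_j\}|$. By independence, for $z>0$,
\[
\mathbf E\,z^{B_j}=\bigl(1+(z-1)p_j\bigr)^N\le e^{(z-1)Np_j}~.
\]
Put $s=\sqrt{1-\delta}$, so that $\delta=1-s^2$ and $s^{c\mu}=e^{-\delta\mu/2}$.

\medskip
\noindent\textbf{Step 1: Under the hypothesis.} Suppose $Np\ge\mu$, and choose $j$ with $p_j=p$. By Markov's inequality,
\[
\prob{M_N<c\mu}\le\prob{s^{B_j}\ge e^{-\delta\mu/2}}
\le e^{\delta\mu/2-(1-s)\mu}=e^{-(1-s)^2\mu/2}~.
\]

\noindent\textbf{Step 2: Under the alternative.} Suppose $Np\le s^2\mu$. By the union bound and Markov's inequality,
\[
\prob{M_N\ge c\mu}\le\sum_{j=1}^m\prob{s^{-B_j}\ge e^{\delta\mu/2}}
\le m\,e^{(1/s-1)s^2\mu-\delta\mu/2}=m\,e^{-(1-s)^2\mu/2}~.
\]
Since $1-s=\delta/(1+s)\ge\delta/2$, both bounds are at most $m\,e^{-\delta^2\mu/8}\le\epsilon$.
\end{proof}

For each theorem it remains to name sets satisfying \eqref{eq:rep} and to count the queries needed to compute $M_N$. The stated bound then follows by substituting \eqref{eq:N}.

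\section{Diameter}\label{sec:diam}

\begin{proof}[Proof of Theorem~\ref{thm:diam}]
Take $\Omega=V$ and the $m=n^2$ sets $\overline{uv}$, $u,v\in V$. The largest has $\diam{T}$ elements, so \eqref{eq:rep} holds.

Shortening a path to the segment between its first and last sampled vertices loses no sample point. Thus the maximum defining $M_N$ is attained by a path with sampled endpoints. By \eqref{eq:between}, the counts of all such paths are determined by the distances within the sample. These cost at most $N^2/2$ queries.
\end{proof}

\section{Maximum degree}\label{sec:deg}

\begin{proof}[Proof of Theorem~\ref{thm:deg}]
Root $T$ at any vertex $r$. For $x\ne r$, let $e(x)$ be the edge joining $x$ to its parent. Take $\Omega=V$ and the $m=n$ sets
\[
A_v=\{x\ne r: v\text{ is an endpoint of }e(x)\}~,\qquad v\in V~.
\]
Every edge equals $e(x)$ for exactly one $x$. Hence $|A_v|=\deg_T(v)$, and \eqref{eq:rep} holds.

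The parent of $x$ is the vertex of $\overline{rx}\setminus\{x\}$ nearest to $x$. By \eqref{eq:between}, it is determined by the rows of $r$ and $x$. The rows of $r,Z_1,\dots,Z_N$ therefore reveal $e(Z_i)$ for every $Z_i\ne r$, and so determine $M_N$. They cost at most $n(N+1)\le2nN$ queries.
\end{proof}

\section{Number of leaves}\label{sec:leaf}

\begin{proof}[Proof of Theorem~\ref{thm:leaf}]
Take $\Omega=V$, $m=1$ and $A_1=\mathcal L(T)$, so that \eqref{eq:rep} holds.

Given a vertex $x$, choose any $y\ne x$. Then $x$ is a leaf if and only if there is no $v\ne x$ with $x\in\overline{yv}$. Indeed, a leaf is interior to no path. Conversely, if $x$ is not a leaf, it has a neighbor $v\notin\overline{yx}$, and then $x\in\overline{yv}$. By \eqref{eq:between}, the rows of $x$ and $y$ decide this condition. Checking every sample point gives $M_N$ with at most $2nN$ queries.
\end{proof}

\section{Typical distance}\label{sec:typ}

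\subsection{A test based on independent triples}

\begin{proof}[Proof of Theorem~\ref{thm:typ}]
Take $\Omega=V^3$, $m=1$ and $A_1=\{(u,v,w):w\in\overline{uv}\}$. Then
\[
\prob{Z_1\in A_1}=\frac1{n^3}\sum_{u,v\in V}\ell(u,v)=\frac{\ltyp(T)}n~,
\]
which is \eqref{eq:rep}. By \eqref{eq:between}, three queries decide whether a triple belongs to $A_1$. Hence $M_N$ costs at most $3N$ queries.
\end{proof}

\subsection{Comparison with the earlier bound}\label{sec:compare}

Put $R=n\log(1/\epsilon)/(\ell\delta^2)$, so that our test makes at most $30R$ queries. It makes none unless $\ell\le n$ and $\epsilon<1/2$. In that case $R\ge1/2$, and the minimum in \eqref{eq:old} equals $\min\{1,R/\ell\}\ge1/(2\ell)$. Therefore
\[
Q_1\ge\frac R2\left(\frac h\ell\right)^2
\qquad\text{and}\qquad
Q_2\ge R^2\left(\frac\ell h\right)^2\ge\frac R2\left(\frac\ell h\right)^2 .
\]
Adding gives $Q_1+Q_2\ge R$, which proves \cite[Theorem~2.5]{BCLZ} in its stated form.

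When $h$ is known in advance, the bound given in \cite{BCLZ} is $Q_1$ alone, and this follows too. If $\ell>h$, reject without queries, since $\ltyp(T)\le h$. If $\ell\le h$, then $R\le2Q_1$.

\section{Estimation}\label{sec:est}

\begin{proof}[Proof of Corollary~\ref{cor:est}]
We may assume $n\ge2$, so that $p=f(T)/n>0$. Let $\mu=8\delta^{-2}\log(2m/\epsilon)$. Draw sample points one at a time, stop at
\[
\tau=\min\{N:M_N\ge c\mu\}~,
\]
which is almost surely finite, and return $\widehat f=n\mu/\tau$.

Apply Lemma~\ref{lem:count}, with $\epsilon/2$ in place of $\epsilon$, at $N_-=\lfloor(1-\delta)\mu/p\rfloor$ and at $N_+=\lceil\mu/p\rceil$. Since $M_N$ is nondecreasing in $N$, we have $N_-<\tau\le N_+$ with probability at least $1-\epsilon$. On this event,
\[
(1-\delta)\mu<p\tau\le\mu+1\le\frac{\mu}{1-\delta}~,
\]
where the last step uses $\delta\mu\ge1$. As $p\tau/\mu=f(T)/\widehat f$, the estimate has the required accuracy.

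On the same event, $\tau\le2\mu/p=16n\log(2m/\epsilon)/(f(T)\delta^2)$. In each of Sections~\ref{sec:diam}--\ref{sec:typ}, the queries used for $M_N$ include those used for $M_{N-1}$. The total cost is thus that of computing $M_\tau$, which is at most $\tau^2/2$, $2n\tau$, $2n\tau$ and $3\tau$, respectively.
\end{proof}

\end{document}
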